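# Run-length distribution of the GLR chart for deep mixed-effects profiles with Gaussian residuals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized likelihood ratio (GLR) chart of Xu *et al.* (2023) inspects a melt pool temperature profile after every measurement. Its supporting theorem gives the limit of the statistic at a single time, with the autocorrelation held fixed. In this article we obtain the probability of a false alarm over the whole profile. We assume a Gaussian model with known in-control parameters. The residual correlation may be fixed, maximized over all stationary AR(1) models, or maximized over a regular compact family with positive continuous spectra. For profile length $n$ and control limit $h=o(n)$, we prove that an explicit one-dimensional integral gives the false alarm probability with vanishing relative error. This yields control limits without simulation that are asymptotically exact at every level $\alpha$ with $\log(1/\alpha)=o(n)$. The centered maximum of the statistic converges to a Gumbel variable plus an independent $\frac12\chi^2(1)$ variable. With the correlation fixed, we also give the exact law at each time and a relative error bound for its chi-square approximation.

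**KEYWORDS:** Additive manufacturing; mixed-effects model; profile monitoring; boundary crossing; restricted likelihood

## 1. Introduction

In metal Additive Manufacturing (AM), one printed layer produces tens of thousands of photodiode readings. Xu *et al.* (2023) describe them by a neural network mean, a layer-specific random effect and an AR(1) residual, and update a GLR statistic after each reading. Their Theorem 3 shows that, with the autoregressive coefficient fixed, the In Control (IC) statistic converges in distribution to $\frac12\chi^2(2)$. They leave its finite-time law open. Because the chart signals at the first of many dependent tests, they find its control limit by simulation.

Repeated likelihood ratio tests have been studied in several regimes. For a horizon $n$ proportional to the limit $h$, sharp significance levels are due to Woodroofe (1979), Lalley (1983) and Hu (1988) in exponential families, and to Chan and Lai (2003) for Markov random walks. Chan and Lai (2006) give relative error approximations for asymptotically Gaussian fields. For random walks, their approximation allows $\log n$ to grow polynomially in the threshold. When $h$ is close to $\log\log n$, the Gumbel law of Darling and Erdős (1956) applies, with versions for sequential likelihood ratios (Gombay, 1996) and autoregressive scores (Gombay and Serban, 2009). Shin *et al.* (2021) prove nonasymptotic upper bounds for tests of a mean. For a recent GLR change detector with autoregressive noise, Fan *et al.* (2026) set the threshold by simulation.

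These results do not calibrate the AM chart, for three reasons. First, the random effect is drawn only once per profile, so information about its mean stays bounded. Second, the chart starts at once and its parameter space is not compact, so early alarms caused by nearly singular covariance matrices must be controlled. Third, a practical design need not lie in any one of the above regimes.

We prove a single approximation that holds, with vanishing relative error, whenever $n\to\infty$ and $h=o(n)$. It covers the statistic of Theorem 3 of Xu *et al.* (2023), the full statistic in their Equation (15), and regular compact families of Gaussian process kernels. To our knowledge, a result over this whole range was not previously available for these statistics.

Two classical ideas are used: the restricted likelihood factorization (Harville, 1974) and the change of measure to a mixture of alternatives (Lai and Siegmund, 1977; Lalley, 1983). We use the latter to compute the hazard of the run length, which connects the different regimes.

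Section 2 sets out the model, and Section 3 states the results. Section 4 compares them with published simulations, and Section 5 concludes. The proofs are in the appendices.

## 2. Mixed-effects modeling

### 2.1. Model formulation

As in the Phase II analysis of Xu *et al.* (2023), the mean function and the IC parameters are known. After the mean function is subtracted, a profile is

$$\zeta_j=\xi+\gamma_j,\qquad j=1,2,\ldots$$

Here $\xi\sim N(\mu,\sigma_\xi^2)$, with $\sigma_\xi^2>0$ fixed, is independent of the centered stationary Gaussian sequence $\gamma$. Write $\langle a\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}a(\nu)\,d\nu$. The covariance of $\gamma$ at lag $j$ is $\sigma^2\langle f_\omega(\nu)\cos j\nu\rangle$, where $f_\omega$ is even, $\langle f_\omega\rangle=1$ and $\omega\in\Omega\subset\mathbb R^{d-1}$. The IC values are $(\mu,\sigma^2,\omega)=(0,\sigma_0^2,\omega_0)$. Put

$$\mathcal I=\tfrac12\langle \mathbf s\mathbf s'\rangle,\qquad \mathbf s=(1,\nabla_\omega\log f_{\omega_0})'.$$

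Throughout, we assume one of the following.

**(M1)** The set $\Omega$ is compact with $\omega_0$ in its interior. For $\omega$ in a neighborhood of $\Omega$, $f_\omega(\nu)$ is positive and jointly continuous, with three jointly continuous $\omega$-derivatives. Also $f_\omega\ne f_{\omega_0}$ for $\omega\in\Omega\setminus\{\omega_0\}$, and $\mathcal I$ is nonsingular. The case $d=1$ means that the correlation is held fixed.

**(M2)** The correlation at lag $j$ is $\omega^{|j|}$, with $\Omega=(-1,1)$ and $d=2$.

Under (M2), the conditions of (M1) hold on a neighborhood of $\omega_0$.

Let $G_t$ be the log likelihood ratio of $\zeta_{1:t}$ against the IC model, maximized over $\mu\in\mathbb R$, $\sigma^2>0$ and $\omega\in\Omega$. The run length within a profile is

$$\tau_h=\inf\{t\ge2:G_t>h\}.$$

Theorem 3 of Xu *et al.* (2023) concerns $d=1$ with AR(1) correlation. Their Equation (15) is (M2).

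### 2.2. Restricted likelihood

We use the coordinates $\theta=\mathcal I^{1/2}(\log(\sigma^2/\sigma_0^2),\,\omega-\omega_0)'$, so the IC value is $\theta=0$. Let $\boldsymbol\Sigma_t(\theta)=\sigma^2\mathbf R_t(\omega)$ be the covariance matrix of $\gamma_{1:t}$.

Let $\mathbf H_t$ have $k=t-1$ orthonormal columns orthogonal to $\mathbf 1$. The contrasts $\mathbf x_t=\mathbf H_t'\zeta_{1:t}=\mathbf H_t'\gamma_{1:t}$ generate a filtration $\mathcal F_t$. Denote their log likelihood ratio by $\ell_t(\theta)$, with $\ell_1=0$. Finally, put

$$v_t(\theta)=\frac1{\mathbf 1'\boldsymbol\Sigma_t(\theta)^{-1}\mathbf 1},\qquad \bar\gamma_t=v_t(0)\,\mathbf 1'\boldsymbol\Sigma_t(0)^{-1}\gamma_{1:t},\qquad Z_t=\frac{\xi+\bar\gamma_t}{\sqrt{\sigma_\xi^2+v_t(0)}}.$$

Positive constants $c,C$ depend only on the model, unless stated otherwise, and may change from line to line.

## 3. Distribution theory for online monitoring

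### 3.1. The statistic at a fixed time

Theorem 1 describes a single inspection. Its proof is in Appendix B.

**Theorem 1.** *Assume (M1) or (M2), and let the profile be IC.*

*(1) For every $t\ge2$, $Z_t$ is standard normal and independent of $\mathcal F_t$, and*

$$G_t=\tfrac12Z_t^2+\sup_\theta\{\ell_t(\theta)+r_t(\theta)\},\qquad r_t(\theta)=\frac12\log\frac{\sigma_\xi^2+v_t(0)}{\sigma_\xi^2+v_t(\theta)}. \tag{1}$$

*(2) If $d=1$, then $G_t$ has exactly the law of $\frac12\chi^2(1)+\psi_t(\chi^2(t-1))$, with independent terms. Here $b_t=v_t(0)/\sigma_\xi^2$ and*

$$\psi_t(q)=\frac12\sup_{s>0}\Big\{q\Big(1-\frac1s\Big)-(t-1)\log s+\log\frac{1+b_t}{1+b_ts}\Big\}.$$

*Moreover, for all $t\ge2$ and $h\ge0$,*

$$\left|\frac{P(G_t>h)}{P(\frac12\chi^2(2)>h)}-1\right|\le\frac{C(1+h)}t. \tag{2}$$

*(3) For every $d$, given $\xi$, $G_t\xrightarrow{d}\frac12\{\chi^2(d)+\xi^2/\sigma_\xi^2\}$. Unconditionally, $G_t\xrightarrow{d}\frac12\chi^2(d+1)$.*

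Part (2) supplies the finite-time law left open by Xu *et al.* (2023). Crainiceanu and Ruppert (2004) give exact representations of a similar kind for tests of a variance component.

### 3.2. The in-control run length

Let $\Psi(u)=P(\frac12\chi^2(d)\le u)$ and $L=\max\{\log(n/h),0\}$. Define

$$\lambda(u)=\frac{u^{d/2}e^{-u}}{\Gamma(d/2)}\quad(u\ge d/2),\qquad \lambda(u)=\lambda(d/2)\quad(u<d/2).$$

This nonincreasing function is the classical high-level crossing rate of a normalized $d$-dimensional Brownian motion per unit of logarithmic time (Siegmund, 1985). For $Z\sim N(0,1)$, set

$$F_\delta(n,h)=1-E\big[\Psi(U)e^{-L\lambda(U)}\big],\qquad U=h-\tfrac12(Z+\delta)^2.$$

Write $F=F_0$. Equivalently,

$$F(n,h)=P\big(\tfrac12\chi^2(d+1)>h\big)+e^{-h}\int_0^h\frac{\Psi(u)\,e^u\,(1-e^{-L\lambda(u)})}{\sqrt{\pi(h-u)}}\,du. \tag{3}$$

Our main result is proved in Appendices C–E.

**Theorem 2.** *Assume (M1) or (M2), and let the profile be IC. For every positive sequence $h_n=o(n)$, as $n\to\infty$,*

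$$\sup_{0<h\le h_n}\left|\frac{P(\tau_h\le n)}{F(n,h)}-1\right|\longrightarrow0.$$

The first term of (3) is the single-time approximation, and the second is the cost of repeated inspection. The random effect uses up $\xi^2/(2\sigma_\xi^2)$ of the limit. The covariance part of the statistic then crosses the remaining level $U$ at rate $\lambda(U)$. No initial measurements need to be discarded.

### 3.3. Control limit and detection power

The function $F(n,\cdot)$ decreases continuously and strictly from one to zero. Let $h(n,\alpha)$ solve $F(n,h)=\alpha$. Both corollaries are proved in Appendix E.

**Corollary 1.** *Under the assumptions of Theorem 2, if $\alpha_n\in(0,1)$ and $\log(1/\alpha_n)=o(n)$, then*

$$P(\tau_{h(n,\alpha_n)}\le n)/\alpha_n\to1.$$

For independent profiles of length $n$, the IC Average Run Length (ARL), counted in profiles, is therefore $(1+o(1))/\alpha_n$.

**Corollary 2.** *Assume (M1) or (M2), with $\sigma^2$ and $\omega$ in control.*

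*(1) Let $\mu=0$, $h\to\infty$, $L\to\infty$ and $(\log L)/h\to\beta\in[0,1)$. Then*

$$P(\tau_h\le n)\sim\frac d{d+1}\cdot\frac{L\,h^{(d+1)/2}e^{-h}}{\Gamma((d+1)/2)}\cdot P\big\{\mathrm{Beta}(\tfrac d2+1,\tfrac12)>\beta\big\}. \tag{4}$$

*(2) Let $\mu=\delta\sigma_\xi$ with $\delta$ fixed, and put $a_n=\log\log n+\frac d2\log\log\log n-\log\Gamma(d/2)$. Then*

$$\max_{2\le t\le n}G_t-a_n\xrightarrow{d}\Lambda+\tfrac12(Z+\delta)^2,$$

*where $\Lambda$ is standard Gumbel and independent of $Z$. Also, $\sup_{h>0}|P(\tau_h\le n)-F_\delta(n,h)|\to0$.*

The middle factor in (4) is the classical approximation for $d+1$ regular parameters. Although the single-time limit has $d+1$ degrees of freedom, that approximation is asymptotically too large by a factor of at least $(d+1)/d$. Part (2) shows that the Gumbel limit also changes, and it gives the power against a mean shift.

## 4. Numerical comparison

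Xu *et al.* (2023) simulate profiles of length $n=10^5$, with 1000 replications, and report the calibration constant $0.00023$ for an IC ARL of 100. We take $d=1$ and read this constant as the single-time tail probability, so that $e^{-h}=0.00023$ and $h\approx8.38$. Quadrature in (3) gives $F\approx0.0087$, against the target of $0.01$.

Table 1 extends the comparison to mean shifts. It involves no fitted constant, and it is an illustration rather than a finite-sample guarantee.

**Table 1.** Approximate ARL and the values in Table 3 of Xu *et al.* (2023).

| Shift size | $1/F_\delta(n,h)$ | Reported, negative shift | Reported, positive shift |
|---|---|---|---|
| 0 | 115 | 100 | 100 |
| $\sigma_\xi$ | 41 | 31.25 | 37.04 |
| $2\sigma_\xi$ | 8.5 | 7.81 | 8.00 |
| $4\sigma_\xi$ | 1.4 | 1.31 | 1.35 |

## 5. Conclusion and discussion

We extended the single-time limit of the mixed-effects GLR statistic to a relative error approximation of its run-length distribution. The correlation parameters may be estimated online, and the control limit is found by solving one scalar equation.

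Some questions remain. Theorem 2 gives no convergence rate and does not cover $n=O(h)$, where the overshoot of the limit is no longer negligible. Non-Gaussian residuals and Phase I estimation error in the neural network are also outside our assumptions.

## Appendix A. Properties of the restricted likelihood

Write $P_\vartheta$ for the law with covariance parameter $\vartheta$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We use three standard facts.

**(F1)** For continuous even $a$, let $\mathbf T[a]=\mathbf H_t'(\langle a(\nu)\cos(i-j)\nu\rangle)_{ij}\mathbf H_t$. Its eigenvalues lie in $[\min a,\max a]$, and

$$t^{-1}\operatorname{tr}\mathbf T[a]\to\langle a\rangle,\qquad \|\mathbf T[a]\mathbf T[b]-\mathbf T[ab]\|_F=o(\sqrt t).$$

Indeed, for trigonometric polynomials the last difference has bounded rank and norm, and uniform approximation gives the general case. Consequently, normalized traces of products converge to the corresponding integrals. For positive symbols, the same holds with inverses and for normalized log determinants.

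**(F2)** If $\mathbf z$ is standard normal in dimension at most $t$ and $\|\mathbf Q\|\le C$, then $P(|\mathbf z'\mathbf Q\mathbf z-\operatorname{tr}\mathbf Q|>\varepsilon t)\le2e^{-c_\varepsilon t}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F3)** If $E|X_t-X_s|^4\le a^2(t-s)^2$ for all $s<t\le N$, then $E\max_{t\le N}|X_t-X_1|^4\le Ca^2N^2$ (Móricz, 1976).

Put $\mathbf C_t(\omega)=\mathbf H_t'\mathbf R_t(\omega)\mathbf H_t$ and $q_t(\omega)=\mathbf x_t'\mathbf C_t(\omega)^{-1}\mathbf x_t/\sigma_0^2$. For given $\omega$, $\ell_t$ is maximized at $\sigma^2/\sigma_0^2=q_t(\omega)/k$, with value $A_t+\log p_t(\omega)$. Here, with $s=q_t(\omega_0)/k$,

$$A_t=\frac k2(s-1-\log s),\qquad p_t(\omega)=\left(\frac{\det\mathbf C_t(\omega_0)}{\det\mathbf C_t(\omega)}\right)^{1/2}\left(\frac{q_t(\omega_0)}{q_t(\omega)}\right)^{k/2}.$$

The function $p_t(\omega)$ is the likelihood ratio of the direction $\mathbf x_t/|\mathbf x_t|$ (King, 1980), so $E_0p_t(\omega)=1$. Under $P_0$, the direction is independent of $q_t(\omega_0)\sim\chi^2(k)$. Hence $Z_t$, $A_t$ and $B_t=\sup_\Omega\log p_t\ge0$ are independent, by Theorem 1(1).

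Under (M1), the first two derivatives of $\log p_t$ are bounded by $Ct$ on a neighborhood of $\Omega$. This holds because the corresponding derivatives of $q_t$ are bounded by $Cq_t$.

Under (M2), rescaling $\mathbf R_t(\omega)$ does not change $p_t$. When studying $p_t$ we therefore use unit innovation variance, and mark the rescaled objects by a tilde. The AR(1) likelihood gives $\det\tilde{\mathbf R}_t=(1-\omega^2)^{-1}$ and

$$\mathbf 1'\tilde{\mathbf R}_t^{-1}\mathbf 1=(1-\omega)\{2+(t-2)(1-\omega)\}. \tag{5}$$

Since $\det\tilde{\mathbf C}_t=t^{-1}(\mathbf 1'\tilde{\mathbf R}_t^{-1}\mathbf 1)\det\tilde{\mathbf R}_t$, we obtain

$$1/t\le\det\tilde{\mathbf C}_t(\omega)\le2/(1+\omega),\qquad c\le\det\tilde{\mathbf C}_t(\omega_0)\le C. \tag{6}$$

**Lemma 1.** *There is a closed ball $\mathcal B$ centered at zero with the following properties, where $V_t=\max_{\mathcal B}\ell_t$.*

*(1) For each $\varepsilon>0$, there is a ball about zero on which $\|\nabla^2\ell_t+t\mathbf I\|\le\varepsilon t$, except with $P_\vartheta$-probability $C_\varepsilon e^{-c_\varepsilon t}$. This holds uniformly for $\vartheta$ in that ball. For $\varepsilon=1/2$ the ball is $\mathcal B$, and we call the event $\mathcal E_t$.*

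*(2) The function $\kappa_t(\vartheta)=E_\vartheta\ell_t(\vartheta)$ and its gradient vanish at zero. Its Hessian is $O(t)$ on $\mathcal B$, and is $t(\mathbf I+o(1))$ as $t\to\infty$ and $\vartheta\to0$. For $\vartheta\in\mathcal B$, $S_t=\nabla\ell_t(\vartheta)$ is a $P_\vartheta$-martingale with $E_\vartheta|S_t|^2\le Ct$.*

*(3) On $\mathcal B$, $\ell_t(\theta)-\ell_{t-1}(\theta)=\phi_t(\theta)-\phi_t(0)$, where*

$$\phi_t(\theta)=\log w_{t,t}(\theta)-\tfrac12\{\mathbf w_t(\theta)'\gamma_{1:t}\}^2.$$

*The vector $\mathbf w_t$ is deterministic and orthogonal to $\mathbf 1$. It and its first two derivatives have bounded Euclidean norms, and its last entry satisfies $w_{t,t}\ge c$.*

*(4) $P_0(\sup_\theta\ell_t(\theta)\ne V_t)\le Ce^{-ct}$.*

*Proof.* Near zero, the covariance of $\mathbf x_t$, its inverse, and their first three derivatives have bounded operator norms. Thus the third derivatives of $\ell_t$ are $O(t+|\mathbf x_t|^2)$, and those of $\kappa_t$ are $O(t)$. By (F1), the Fisher information at zero satisfies

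$$-E_0\nabla^2\ell_t(0)=\nabla^2\kappa_t(0)=t(\mathbf I+o(1)).$$

Replacing $E_0$ by $E_\vartheta$ changes the left side by $O(t|\vartheta|)$. Applying (F2) to $\nabla^2\ell_t(0)$ and $|\mathbf x_t|^2$ proves (1). The same bounds prove (2), since the score is a martingale.

For (3), put $\boldsymbol\Pi_t=\mathbf H_t(\mathbf H_t'\boldsymbol\Sigma_t\mathbf H_t)^{-1}\mathbf H_t'$. The conditional precision of the newest contrast $\gamma_t-\gamma_1$ is $(\boldsymbol\Pi_t)_{tt}\ge c(1-1/t)$. The claim follows on taking $\mathbf w_t$ to be the last column of $\boldsymbol\Pi_t$ divided by $(\boldsymbol\Pi_t)_{tt}^{1/2}$.

For (4), fix a small $\varepsilon>0$. We claim that, for large $t$ and except with probability $Ce^{-ct}$,

$$\sup_{|\omega-\omega_0|\ge\varepsilon}\log p_t(\omega)\le-ct. \tag{7}$$

Under (M1), (F1) and (F2) show that $t^{-1}\log p_t(\omega)$ converges, with exponentially small deviation probabilities, to

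$$\tfrac12\big\{\langle\log(f_{\omega_0}/f_\omega)\rangle-\log\langle f_{\omega_0}/f_\omega\rangle\big\}.$$

This limit is continuous, and is negative for $\omega\neq\omega_0$ by Jensen's inequality. The derivative bound and a finite net give (7).

Under (M2),

$$\tilde q_t(\omega)\ge\min_a\sum_{j=2}^t(\gamma_j-\omega\gamma_{j-1}-a)^2.$$

By (F2), the right side divided by $k$ converges to $1+(\omega-\omega_0)^2/(1-\omega_0^2)$, uniformly in $\omega$ and with exponentially small deviation probabilities. Likewise $\tilde q_t(\omega_0)/k\to1$. Together with (6), this gives (7).

Outside another exponentially small event, $A_t<ct$ with the constant of (7), and $|q_t(\omega_0)/k-1|\le\varepsilon$. Parameters with $|\omega-\omega_0|\ge\varepsilon$ then have $\ell_t<0=\ell_t(0)$. For the other $\omega$, the maximizing variance ratio is $1+O(\varepsilon)$, so the maximizer lies in $\mathcal B$. ∎

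## Appendix B. Proof of Theorem 1

*Part (1).* Under $(\mu,\theta)$, the generalized least squares mean $\hat\mu(\theta)=v_t(\theta)\mathbf 1'\boldsymbol\Sigma_t(\theta)^{-1}\zeta_{1:t}$ is $N(\mu,\sigma_\xi^2+v_t(\theta))$. It is uncorrelated with $\mathbf x_t$, and hence independent of it.

It also equals the sample mean plus a linear function of $\mathbf x_t$. The Jacobian of $\zeta_{1:t}\mapsto(\mathbf x_t,\hat\mu(\theta))$ is therefore free of $\theta$. Factorizing both likelihoods and maximizing over $\mu$ gives (1). Note that

$$r_t\le C/t\ \text{ everywhere},\qquad |r_t|\le C/t\ \text{ on }\mathcal B. \tag{8}$$

*Part (2).* The exact law is (1) written in terms of $q_t(\omega_0)$.

For the bound, let $s_-<1<s_+$ solve $s-1-\log s=w$, where $w=2a/k$. The density of $A_t$ at $a$ is

$$\frac2k\,\frac{(k/2e)^{k/2}}{\Gamma(k/2)}\,e^{-a}\left(\frac1{1-s_-}+\frac1{s_+-1}\right).$$

As $w\to0$, $s_\pm=1\pm\sqrt{2w}+\frac23w+O(w^{3/2})$. For $w\ge1$, the bracket is bounded. Thus the bracket equals $\sqrt{2/w}\,\{1+O(\eta(w))\}$, where $\eta(w)=\min(w,\sqrt w)$. By Stirling's formula, the density is

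$$(\pi a)^{-1/2}e^{-a}\{1+O(\eta((1+a)/t))\}.$$

Convolve it with the density $(\pi a)^{-1/2}e^{-a}$ of $Z_t^2/2$, and integrate. For $N_t=Z_t^2/2+A_t$ and any $d$, this gives

$$P(N_t>y)=e^{-y}\{1+O(\eta((1+y)/t))\},\qquad y\ge0. \tag{9}$$

When $d=1$, evaluate the supremum in (1) at $s=q_t(\omega_0)/k\le C(1+A_t/t)$. Together with (8), this gives

$$N_t-\frac Ct\Big(1+\frac{N_t}t\Big)\le G_t\le N_t+\frac Ct.$$

For large $t$ and $h\le t$, the tail $P(G_t>h)$ therefore lies between $P(N_t>h+C/t)$ and $P(N_t>h-C/t)$, and (9) yields (2). In the remaining cases $(1+h)/t\ge c$, and the upper bound alone suffices.

*Part (3).* By Lemma 1, (8) and a Taylor expansion,

$$G_t=\frac{\xi^2}{2\sigma_\xi^2}+\frac{|\nabla\ell_t(0)|^2}{2t}+o_P(1).$$

Each linear combination of the score is a centered Gaussian quadratic form with bounded operator norm. The score has covariance $t(\mathbf I+o(1))$. After diagonalization, Lyapunov's theorem gives $t^{-1/2}\nabla\ell_t(0)\to N(0,\mathbf I)$. The score is independent of $\xi$, which finishes the proof. ∎

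## Appendix C. Early alarms

**Lemma 2.** *For an IC profile and $m\ge h\ge1$, $P(\tau_h\le m)\le Cm^{(d+1)/2}e^{-h}$.*

*Proof.* By (1) and (8), $G_t\le N_t+B_t+C$. Conditioning on $B_t$ and using (9),

$$P(G_t>h)\le Ce^{-h}\big(1+\sqrt{h/t}\big)E_0e^{B_t\wedge h}.$$

The lemma follows by summing over $t\le m$, once we show

$$E_0e^{B_t\wedge h}\le Ct^{(d-1)/2}\ \text{ under (M1)},\qquad E_0e^{B_t\wedge h}\le C(\sqrt t+h/t)\ \text{ under (M2)}. \tag{10}$$

Under (M1), the case $d=1$ is trivial. Otherwise, average $\log p_t$ over a ball of radius $ct^{-1/2}$ about its maximizer. The linear term cancels and the quadratic term is bounded. Jensen's inequality gives

$$e^{B_t}\le Ct^{(d-1)/2}\int_{\Omega'}p_t(\omega)\,d\omega$$

for a fixed compact neighborhood $\Omega'$ of $\Omega$. Taking expectations proves (10).

Under (M2), $p_2\equiv1$, so let $k\ge2$. Let $I_t(\omega)$ be the Fisher information of $\mathbf x_t$ with unit innovation variance. It bounds the information of the direction. Integrating the derivative of $p_t\wedge e^h$ from $\omega_0$ and applying the Cauchy–Schwarz inequality,

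$$E_0e^{B_t\wedge h}\le1+\int_{-1}^1\big\{I_t(\omega)\,P_\omega(p_t(\omega)\le e^h)\big\}^{1/2}d\omega. \tag{11}$$

*The information.* Put $\mathbf Q=\tilde{\mathbf R}_t^{-1/2}(\partial_\omega\tilde{\mathbf R}_t)\tilde{\mathbf R}_t^{-1/2}$. Let $\mathbf u$ be the unit vector along $\tilde{\mathbf R}_t^{-1/2}\mathbf 1$. Then $2I_t$ is the squared Frobenius norm of the compression of $\mathbf Q$ to $\mathbf u^\perp$, so

$$I_t\le\tfrac12\|\mathbf Q\|_F^2-\tfrac12(\mathbf u'\mathbf Q\mathbf u)^2.$$

The first term is the full AR(1) information, $k/(1-\omega^2)+2\omega^2/(1-\omega^2)^2$. By (5),

$$\mathbf u'\mathbf Q\mathbf u=-\partial_\omega\log(\mathbf 1'\tilde{\mathbf R}_t^{-1}\mathbf 1)\ge\frac1{1-\omega}.$$

The singularity of second order at $\omega=1$ therefore cancels, and

$$I_t(\omega)\le\frac k{1-\omega^2}+\frac{1_{\{\omega<0\}}}{(1+\omega)^2}.$$

*The probability near $\omega=-1$.* Let $\epsilon=1+\omega\le1$. Under $P_\omega$, $\operatorname{Var}(\gamma_2-\gamma_1)=2/\epsilon$. Hence

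$$X=\frac{\epsilon(\gamma_2-\gamma_1)^2}{2\tilde q_t(\omega)}$$

is a squared coordinate of a uniform unit vector in $\mathbb R^k$, and $P_\omega(X\le y)\le C\sqrt{ky}$.

Since $\tilde q_t(\omega_0)\ge c(\gamma_2-\gamma_1)^2$, (6) gives $p_t(\omega)\ge c\,\epsilon^{1/2}(cX/\epsilon)^{k/2}$. So $p_t(\omega)\le e^h$ forces $X\le Ce^{2h/k}\epsilon^{1/2}$. The right side of (11) is thus at most

$$1+\pi\sqrt k+\int_0^1\min\{1,Ck^{1/4}e^{h/(2k)}\epsilon^{1/8}\}\frac{d\epsilon}\epsilon\le C(\sqrt t+h/t).\qquad∎$$

## Appendix D. The hazard of the restricted statistic

**Proposition 1.** *For an integer $m_0$, let $T=T(u)=\inf\{t>m_0:V_t>u\}$. If $u\to\infty$ and $m_0/u\to\infty$, then uniformly over real $m\ge m_0$,*

$$P_0(m<T\le em)=\lambda(u)\{P_0(T>m)+o(1)\}. \tag{12}$$

*If also $n/m_0\to\infty$, then*

$$P_0(T\le n)\sim1-\exp\{-\lambda(u)\log(n/m_0)\}. \tag{13}$$

*Proof.* It suffices to argue along an arbitrary sequence of triples $(u,m_0,m)$. Put

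$$\rho=\sqrt{2u/m}\to0,\qquad \mathcal U=\{|\theta|\le3\rho\},\qquad M_t=\int_{\mathcal U}e^{\ell_t(\theta)}d\theta.$$

Let $\bar P$ be the joint law in which $\vartheta=\rho y$ is uniform on $\mathcal U$ and the data follow $P_\vartheta$. Let $\hat\theta_t$ maximize $\ell_t$ on $\mathcal B$.

**Step 1: change of measure.** Let $\mathcal A=\{m<T\le em\}\cap\mathcal E_T$. By Lemma 1(1), intersecting with $\mathcal E_T$ removes probability at most $Ce^{-cm}=o(\lambda(u))$. Splitting according to the value of $T$ gives

$$P_0(\mathcal A)=\int_{\mathcal U}E_\vartheta[M_T^{-1};\mathcal A]\,d\vartheta=e^{-u}\Big(\frac u\pi\Big)^{d/2}\int_{|y|\le3}E_{\rho y}W\,dy, \tag{14}$$

where $W=e^u(2\pi/m)^{d/2}M_T^{-1}1_{\mathcal A}$.

We show that $W\le C$. On $\mathcal A$ there is a point $\theta^*$ with $|\theta^*|\le2\rho$ and $\ell_T(\theta^*)>u$. If $|\hat\theta_T|\le2\rho$, take $\theta^*=\hat\theta_T$. Otherwise, take the point of norm $2\rho$ on the segment from zero to $\hat\theta_T$. Along this segment, the second derivative of $\ell_T$ is at most $-T/2$, and the final slope is nonnegative. Hence $\ell_T(\theta^*)\ge T\rho^2>u$.

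Jensen's inequality on the ball of radius $m^{-1/2}$ about $\theta^*$ now gives $M_T\ge ce^um^{-d/2}$, as required.

**Step 2: paths under $P_\vartheta$.** Write $Y_t=\ell_t(\vartheta)$ and $\kappa_t=\kappa_t(\vartheta)$. The estimates (15)–(17) below are uniform in $\vartheta\in\mathcal U$.

Up to a constant, $Y_t-Y_s$ is a Gaussian quadratic form. Its rank is at most $2(t-s)$ by Lemma 1(3), and its operator norm is at most $C\rho$ by the bounds on $\boldsymbol\Pi_t$ and $\boldsymbol\Pi_s$. Its fourth central moment is therefore at most $C\rho^4(t-s)^2$. By (F3),

$$\max_{t\le em}|Y_t-\kappa_t|=O_P(\sqrt u). \tag{15}$$

With probability tending to one, $\mathcal E_t$ holds for all $t\ge m_0$. Strong concavity then gives

$$0\le V_t-Y_t\le|S_t|^2/t,\qquad |\hat\theta_t-\vartheta|\le4|S_t|/t. \tag{16}$$

Doob's inequality and Lemma 1(2) imply that, uniformly over $\lfloor m\rfloor\le t\le em$,

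$$V_t-Y_t=O_P(1),\qquad \hat\theta_t-\vartheta=O_P(m^{-1/2}),\qquad V_t/u=|y|^2t/m+o_P(1). \tag{17}$$

Fix $|y|<3$. The distance from $\hat\theta_t$ to the boundary of $\mathcal U$ is of order $\rho\gg m^{-1/2}$. By Lemma 1(1), the Hessian on $\mathcal U$ is $-t(\mathbf I+o_P(1))$. Comparison with Gaussian integrals gives $M_t=(1+o_P(1))e^{V_t}(2\pi/t)^{d/2}$, uniformly over the same $t$. Thus

$$W=(1+o_P(1))(T/m)^{d/2}e^{-(V_T-u)}1_{\mathcal A}. \tag{18}$$

**Step 3: the overshoot vanishes.** We prove that, for each $\varepsilon>0$,

$$\bar P\big(V_{t-1}\le u\text{ and }V_t>u+2\varepsilon\text{ for some }t\in(m,em]\big)\to0. \tag{19}$$

Put $J_t=Y_t-Y_{t-1}$. Lemma 1(3) gives $E_\vartheta|J_t|^3\le C\rho^3$. With $p=d+3$, it also gives $E_\vartheta\sup_{\mathcal B}|\nabla\phi_t|^p\le C$, by the Sobolev embedding $W^{1,p}(\mathcal B)\subset L^\infty(\mathcal B)$. Therefore, uniformly over $t\in(m,em]$,

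$$V_t-V_{t-1}\le J_t+\phi_t(\hat\theta_t)-\phi_t(\vartheta)\le J_t+O_P(m^{1/p-1/2}).$$

Now use (15), (17), $Y_{t-1}\le V_{t-1}$ and $|\kappa_t-\kappa_{t-1}|\le C\rho$. For a large fixed $K$, outside an event of arbitrarily small limiting probability, every $t$ occurring in (19) satisfies

$$|\kappa_t-u|\le K\sqrt u,\qquad J_t>\varepsilon,\qquad u-K\le Y_t\le u+J_t. \tag{20}$$

The first condition concerns $y$ alone. By Lemma 1(2), it forces $|y|\ge1/2$, where the radial derivative of $y\mapsto\kappa_t(\rho y)$ is at least $u/2$. Its $\bar P$-probability is thus at most $CK/\sqrt u$.

Fix $y$ satisfying that condition. Then

$$Y_t=\mathbf z'\mathbf Q\mathbf z-\tfrac12\log\det(\mathbf I+2\mathbf Q),$$

where $\mathbf z$ is standard normal and $\mathbf Q$ is symmetric with $\|\mathbf Q\|\le C\rho$. Since $\kappa_t\le2\|\mathbf Q\|_F^2$, we have $\|\mathbf Q\|_F^2\ge u/4$.

Condition on the two linear forms in $\mathbf z$ that determine $J_t$. The remaining quadratic part is a compression of $\mathbf Q$ to a subspace of codimension at most two. Its eigenvalues $a_i$ satisfy

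$$a^2:=\sum_i a_i^2\ge\|\mathbf Q\|_F^2-4\|\mathbf Q\|^2\ge u/5,\qquad \max_i a_i^2\le a^2/4.$$

By concavity of the logarithm, the conditional characteristic function of $Y_t$ has modulus at most

$$\prod_i(1+4s^2a_i^2)^{-1/4}\le(1+s^2a^2)^{-1}.$$

So the conditional density of $Y_t$ is at most $C/\sqrt u$. The $\bar P$-probability of (20) is then at most

$$\frac{CK}u\sup_{\vartheta\in\mathcal U} E_\vartheta[K+J_t;\,J_t>\varepsilon]\le C_{K,\varepsilon}\frac{\rho^3}u.$$

Summing over $t\le em$ gives $O(m\rho^3/u)=O(\rho)\to0$. This proves (19).

**Step 4: survival until time $m$.** For fixed $|y|<1$, we claim that

$$P_{\rho y}(T>m)-P_0(T>m)\to0. \tag{21}$$

Let $m'=\max(m_0,m/u^2)$. If $m'=m_0$, then $T>m'$ surely. Otherwise $\kappa_{\lfloor m'\rfloor}\le C/u$, and Pinsker's inequality applies. In both cases, (21) holds with $m'$ in place of $m$.

Doob's inequality on dyadic blocks gives $E_\vartheta\max_{m'<t\le m}|S_t|^2/t\le C\log u$. The divergence $\kappa_t$ is nondecreasing in $t$, so (15) and (16) yield

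$$\max_{m'<t\le m}V_t\le|y|^2u+o_P(u).$$

Hence $P_{\rho y}(m'<T\le m)\to0$. This includes $y=0$, and (21) follows.

**Step 5: conclusion.** By (17) and (18), there are three cases, apart from a null set of $y$.

- If $|y|>1$, then $V_t-u\to\infty$ uniformly on $(m,em]$, so $W\to0$ in probability.
- If $|y|<e^{-1/2}$, then $P_{\rho y}(\mathcal A)\to0$.
- If $e^{-1/2}<|y|<1$, then with probability tending to one, $V_{\lfloor m\rfloor}\le u<V_{\lfloor em\rfloor}$. On $\{T>m\}$ we then have $T\le em$, $V_{T-1}\le u<V_T$ and $T/m=|y|^{-2}+o_P(1)$.

Together with (19), these show that

$$W-|y|^{-d}\,1_{\{e^{-1/2}<|y|<1\}}\,1_{\{T>m\}}\to0$$

in $\bar P$-probability. The difference is bounded, so it also tends to zero in mean. The integral of $|y|^{-d}$ over the shell is $\pi^{d/2}/\Gamma(d/2)$. Substituting in (14) and using (21) proves (12).

Finally, let $s_j=P_0(T>m_0e^j)$ and $\lambda=\lambda(u)$. By (12), $s_{j+1}=(1-\lambda)s_j-\lambda\varepsilon_j$, where $\varepsilon^*=\sup_j|\varepsilon_j|\to0$. Since $s_0=1$,

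$$|s_j-(1-\lambda)^j|\le\varepsilon^*\{1-(1-\lambda)^j\}\quad\text{for all }j.$$

Apply this at the two integers adjacent to $\log(n/m_0)$. The ratio $(1-e^{-ax})/(1-e^{-x})$ lies between $1$ and $a$ for all $a,x>0$, so (13) follows. ∎

## Appendix E. Proofs of Theorem 2 and the corollaries

**The size of $F$.** Suppose that $h,L\to\infty$ and $(\log L)/h\to\beta\in[0,1)$. Substitute $u=hw$ in (3). The factor $(1-e^{-L\lambda(hw)})/(L\lambda(hw))$ is at most one, and tends to $1_{\{w>\beta\}}$ for almost every $w$. Dominated convergence gives

$$F\sim\frac{Lh^{(d+1)/2}e^{-h}}{\sqrt\pi\,\Gamma(d/2)}\int_\beta^1w^{d/2}(1-w)^{-1/2}dw, \tag{22}$$

which is the right side of (4). Expression (3) increases with $L$. Replacing $L$ by $\min(L,h)$ therefore shows that

$$h^{(d+1)/2}e^{-h}=o(F)\quad\text{whenever }h,L\to\infty. \tag{23}$$

**Proof of Theorem 2.** First consider a sequence with $h\to\infty$ and $n/h\to\infty$. By (23), we can choose $K\to\infty$ so slowly that $m_0=\lceil Kh\rceil$ satisfies

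$$\log K=o(L),\qquad m_0^{(d+1)/2}e^{-h}=o(F).$$

By Lemma 2 and Lemma 1(4), the events

$$\{\tau_h\le m_0\},\qquad\Big\{\sup_\theta\ell_t\ne V_t\text{ for some }t>m_0\Big\} \tag{24}$$

have probability $o(F)$. Put $Z=\xi/\sigma_\xi$ and $U=h-Z^2/2$. Outside the second event, (1) and (8) give, for $t>m_0$,

$$|G_t-\tfrac12Z^2-V_t|\le D_t:=C\big\{(1+Z^2)/t+|Z||\bar\gamma_t|+\bar\gamma_t^2\big\}.$$

Condition on $Z$, and suppose that $U=u\in[\log h,h]$. All estimates below are uniform in this range.

For $j\le t$, $\operatorname{Cov}(\gamma_j,\bar\gamma_t)=v_t(0)$. This has two consequences:

- The process $(\bar\gamma_s)_{s\ge t}$ is independent of $\mathcal F_t$.
- The process $(\bar\gamma_t)$ has the law of a Brownian motion evaluated at the nonincreasing times $v_t(0)\le C/t$.

Thus $X=\sqrt{m_0}\sup_{t>m_0}|\bar\gamma_t|$ has a uniformly sub-Gaussian tail. Since $Z^2\le2h$, the variable $D^*=\sup_{t>m_0}D_t$ is at most $C(1+X^2)/\sqrt K$. Hence

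$$P(D^*>y\mid Z)\le Ce^{-c\sqrt K\,y}. \tag{25}$$

Write $\pi(u)=P_0(T(u)\le n)$ and $\pi^*(u)=1-e^{-L\lambda(u)}$. Proposition 1 gives $\pi\sim\pi^*$ uniformly on $[\frac12\log h,h+1]$. For $y\ge0$ and large arguments, $\lambda(u-y)\le e^y\lambda(u)$. By concavity, $\pi^*$ satisfies the same inequality. It follows that

$$\pi(u-y)\le Ce^{2y}\pi^*(u)\quad\text{for all }y\ge0. \tag{26}$$

For $y>u/2$, this uses only $\pi\le1$ and $\pi^*(u)\ge ce^{-u}$.

Fix $\varepsilon\in(0,1)$. Applying the independence above on each event $\{T(u+\varepsilon)=t\}$ gives

$$P(V_t-D_t>u\text{ for some }t\in(m_0,n]\mid Z)\ge\pi(u+\varepsilon)\,P(D^*\le\varepsilon\mid Z).$$

Conversely, suppose that $V_t+D_t>u$ and $j\varepsilon<D_t\le(j+1)\varepsilon$. Then $T'=T(u-(j+1)\varepsilon)\le t$ and $\sup_{s\ge T'}D_s>j\varepsilon$. The same independence gives

$$P(V_t+D_t>u\text{ for some }t\in(m_0,n]\mid Z)\le\pi(u-\varepsilon)+\sum_{j\ge1}\pi(u-(j+1)\varepsilon)\,P(D^*>j\varepsilon\mid Z).$$

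By (25) and (26), the sum is $o(\pi^*(u))$. Letting $\varepsilon\downarrow0$, we find that both conditional probabilities equal

$$(1+o(1))\,\pi^*(u). \tag{27}$$

Next, $P(U<\log h)\le he^{-h}=o(F)$ by (23). Therefore

$$P(\tau_h\le n)=(1+o(1))\,E[\pi^*(U);U\ge\log h]+o(F).$$

The expectation differs from $F$ by at most $P(U<\log h)+P(\frac12\chi^2(d+1)>h)=o(F)$. This proves the claim when $h\to\infty$.

If $h$ stays bounded, then $F(n,h)\to1$. With $h'=\frac12\log\log n$, we also have $F(n,h')\to1$, and hence $P(\tau_h\le n)\ge P(\tau_{h'}\le n)\to1$. Every sequence with $h\le h_n$ has a subsequence of one of these two types, which gives the stated uniformity. ∎

**Proof of Corollary 1.** For each $\varepsilon>0$ and large $n$, (3) gives $F(n,\varepsilon n)\le e^{-\varepsilon n/2}<\alpha_n$. Thus $h(n,\alpha_n)=o(n)$, and Theorem 2 applies. ∎

**Proof of Corollary 2.** Part (1) is Theorem 2 combined with (22).

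For part (2), take $h=a_n+x$ and condition on $\xi/\sigma_\xi=w$. Then $L\lambda(h-w^2/2)\to e^{-(x-w^2/2)}$, so (27) converges to $1-\exp\{-e^{-(x-w^2/2)}\}$.

The shifted law of $(\xi,\gamma)$ is absolutely continuous with respect to the IC law. The events (24) therefore still have probability tending to zero. Integrating over $w\sim N(\delta,1)$ proves the weak limit.

By dominated convergence, $F_\delta(n,a_n+x)$ has the same limit as $P(\tau_{a_n+x}\le n)$. Both functions are monotone in $x$, and the limit is a continuous survival function. The convergence is therefore uniform. ∎
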